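# Multi-depot Multiple TSP: facets from trees of TSP facets

Claude

*Autonomous unpublished manuscript*

**Abstract** Benavent and Martínez obtained facets of the Multi-Depot Multiple Traveling Salesman (MDMTSP) polytope from two families of combs, and from TSP facets in which all the depots occupy a single node. We show that every non-trivial TSP facet, written in tight triangular form, yields an MDMTSP facet for every non-empty set of nodes at which depots are placed beside the clients. Only one additional cut term is needed. More generally, TSP facets and single edges can be joined along a tree to give a facet, provided that every piece needs the additional term with a positive coefficient and that the junction nodes of the TSP facets carry depots. Trees of single edges give the tree-comb inequalities, among which the T-combs are the stars. Any point that violates a tree-comb inequality can be cut off by a valid inequality in polynomial time. On a family of instances with two depots, the inequalities of Benavent and Martínez together leave an integrality ratio of at least $3/2-o(1)$, while one tree-comb inequality gives the optimal value.

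**Keywords** Multiple depot traveling salesman problem · Facets · Lifting · Comb inequalities

## 1 Introduction

In the Multi-Depot Multiple Traveling Salesman Problem (MDMTSP) we are given a set $I$ of depots, a set $J$ of clients and symmetric travel costs. We look for a cheapest set of routes that visits every client once, where each route returns to the depot from which it started. The number of routes is not limited. The requirement of returning to the same depot is what distinguishes the problem from its single-depot version, and it is shared by many location and vehicle routing problems.

The MDMTSP polytope was studied by Benavent and Martínez (2013). They proved that a non-trivial facet of the Traveling Salesman Problem (TSP) polytope, written in tight triangular form, gives an MDMTSP facet when one of its nodes is replaced by the whole set of depots. Such inequalities cannot tell the depots apart. They also gave facets that do: the path elimination constraints of Laporte et al. (1986) and Belenguer et al. (2011), and two new families, the H-combs and the T-combs. The two comb families closed most of the remaining gap in their experiments. The T-combs were separated heuristically.

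Sundar and Rathinam (2016, 2017) lifted MDMTSP facets to the generalized multi-depot TSP and to the multi-depot ring star problem. Bektaş et al. (2017) proposed new path elimination constraints, Bektaş et al. (2020) compared compact multi-depot formulations, and uit het Broek et al. (2021) developed valid inequalities for asymmetric multi-depot problems. Deppert et al. (2023) observed that the subtour relaxation can have an integrality ratio arbitrarily close to 2. We do not know of an earlier facet result that generalizes the T-combs for the MDMTSP polytope itself, or that allows depots at several nodes of an arbitrary TSP facet.

For the TSP, the tight triangular form and general tools for composing and lifting facets are due to Naddef and Rinaldi (1991, 1993). A different tree composition was given by Queyranne and Wang (1995). We borrow two techniques from Naddef and Rinaldi (1993): comparing the insertions of a node into different edges of a tour, and duplicating a node. We also use the elementary fact that the cut of a set of clients is crossed at least twice by every route that enters it. This fact also appears in the approximation algorithm of Zhao et al. (2026).

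Our main result, Theorem 3, gives a family of facets built from a tree of blocks. Each block is a single edge or a non-trivial TSP facet. When there are several blocks, each must have a positive lifting coefficient, and the junction nodes of the TSP blocks must carry depots. Two special cases improve the facet results of Benavent and Martínez:

- With one TSP block, depots may be placed beside the clients at any non-empty set of nodes, instead of at a single node (Theorem 4).
- With edge blocks only, the disjoint teeth of a T-comb are replaced by the nested teeth of an arbitrary tree with depots at its leaves (Theorem 5).

Section 2 introduces the notation and the known inequalities. The new inequalities are proved to be valid and facet-inducing in Sect. 3. Section 4 deals with separation, and Sect. 5 compares the new inequalities with the known ones.

## 2 Notation and known inequalities

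Let $V=I\cup J$, and let $E$ consist of all pairs of vertices that are not both depots. A *route* is a sequence $(d,j_1,\dots,j_k,d)$, where $d\in I$ and $j_1,\dots,j_k$ are $k\ge1$ distinct clients. For $k=1$ it is called a *return trip*. A *solution* is a set of routes that visits each client exactly once. We identify it with the vector $x$ in which $x_e$ is the number of traversals of $e$. The convex hull of the solutions is $P_{(I,J)}$.

As usual, $(S:S')$ is the set of edges between $S$ and $S'$, $\delta(S)=(S:V\setminus S)$, $\gamma(S)$ is the set of edges inside $S$, and $x(F)=\sum_{e\in F}x_e$. Every solution satisfies

$$x(\delta(j))=2\qquad \forall j\in J, \tag{1}$$

$$x(\delta(S))\ge2\qquad \forall\, \emptyset\ne S\subseteq J, \tag{2}$$

and the path elimination constraints

$$x(I':\{j\})+2x(\gamma(S\cup\{j,l\}))+x(\{l\}:I\setminus I')\le 2|S|+3, \tag{3}$$

$$x(I':\{j\})+3x_{jl}+x(\{l\}:I\setminus I')\le4, \tag{4}$$

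where $j,l$ are distinct clients, $I'\subset I$ and $\emptyset\neq S\subseteq J\setminus\{j,l\}$.

A *comb* consists of a handle $H$ and pairwise disjoint teeth $T_1,\dots,T_t$, each of which meets both $H$ and its complement. Benavent and Martínez (2013) proved the following lower bounds on $x(\delta(H))+\sum_i x(\delta(T_i))$:

- *H-combs.* The bound is $3t+1$ if $t$ is odd, the teeth contain no depot, and $H$ contains some but not all of the depots.
- *T-combs.* The bound is $2t+2$ if $H\subseteq J$, every tooth contains a depot, and $V\setminus\bigcup_iT_i$ contains both a depot and a client of $H$.

We call the left-hand sides of (1) *degree forms*. A solution is *tight* for $gx\ge\rho$ if it satisfies the inequality with equality. The inequality is *rigid* if it has a tight solution and every linear form that is constant on its tight solutions is a linear combination of $g$ and the degree forms. A valid rigid inequality defines a face of dimension at least $|E|-|J|-1$, while $\dim P_{(I,J)}\le|E|-|J|$. Hence it defines a facet as soon as some solution is not tight.

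A *cycle* is a cyclic arrangement of a non-empty set of nodes. A cycle on one node has no edge, and a cycle on two nodes uses its edge twice. A *tour* of a set $B$ is a cycle through all its nodes. For $R\subseteq B$, an *$R$-partition* is a partition of $B$ into cycles that each meet $R$. If $Z$ is a family of cycles, $k(Z)$ is their number and $c(Z)$ is the sum of the edge weights $c$ over their edges.

The TSP polytope of $B$ is the convex hull of the incidence vectors $y$ of the tours of $B$. Its affine hull is given by the degree equations (Grötschel and Padberg 1979). A facet is *non-trivial* if it is not defined by $y_e\ge0$, so that every edge lies on one of its tours.

An inequality $ay\ge\alpha$ is in *tight triangular* (TT) form if $a$ satisfies the triangle inequality and, for every node $v$, there are distinct nodes $i,j\ne v$ with $a_{ij}=a_{iv}+a_{vj}$. This implies $a\ge0$. Every non-trivial facet has such a form (Naddef and Rinaldi 1993).

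## 3 New facets of the MDMTSP polyhedron

### 3.1 Block tree inequalities

A *block* is a set $B$ with an inequality $a^By\ge\alpha_B$ of one of two kinds:

- in an *edge block*, $|B|=2$, $a^B=1$ and $\alpha_B=2$;
- in a *TSP block*, $|B|\ge4$ and the inequality is in TT form and defines a non-trivial facet of the TSP polytope of $B$.

For $\emptyset\neq R\subseteq B$, define the lifting coefficient

$$\lambda(B,R)=\max\Big(\{0\}\cup\Big\{\frac{\alpha_B-a^B(Z)}{2(k(Z)-1)}:\ Z\text{ is an $R$-partition of $B$},\ k(Z)\ge2\Big\}\Big). \tag{5}$$

Thus every $R$-partition satisfies $a^B(Z)\ge\alpha_B-2\lambda(B,R)(k(Z)-1)$.

A *block tree* is a finite family of blocks that can be ordered so that each block after the first meets the union of the earlier ones in exactly one node. Let $N$ be the union of the blocks, and let $K$ be the graph on $N$ obtained by making every block a clique. A *cut node* is a node that lies in several blocks. The *branches* at a cut node $v$ are the node sets of the components of $K-v$. An *end block* is a block with at most one cut node.

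A function $c$ on the pairs of $N$ is *additive* if $c_{ij}=c_{iv}+c_{vj}$ whenever $i$ and $j$ lie in different branches at $v$. Let $i^B$ be the node of $B$ nearest to $i$ in $K$. With zero diagonal entries understood, put

$$a_{ij}=\sum_B a^B_{i^Bj^B},\qquad \alpha=\sum_B\alpha_B .$$

Then $a$ is the unique additive function that agrees with $a^B$ on every block, and it satisfies the triangle inequality. A tour $Z$ of $N$ projects onto a closed walk through all the nodes of each block, so $a(Z)\ge\alpha$. The tour is *tight* if $a(Z)=\alpha$.

Let $D\subseteq N$ be non-empty. These are the nodes that will carry depots. Let $D_B$ be the set of nodes of $B$ that belong to $D$ or are cut nodes. We assume that, for some $\lambda\in\{0,1\}$:

- (A.1) $\lambda(B,D_B)=\lambda$ for every block $B$;
- (A.2) if $\lambda=0$, there is only one block and it is a TSP block;
- (A.3) every cut node that lies in a TSP block belongs to $D$.

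Condition (A.1) is mainly a choice of scale, since a TSP block with $\lambda(B,D_B)>0$ can be divided by this number. The partition into single nodes shows that $\lambda(B,B)>0$. So for $D=N$, any non-trivial TSP facets can be used after scaling.

If $\lambda=1$, then $|D_B|\ge2$ for all $B$, so every end block has a node of $D$ that is not a cut node. Consequently, *every branch at a cut node meets $D$*.

A *layout* consists of a partition $(W_n)_{n\in N}$ of $V$ and a handle $H\subseteq J$ such that:

- (L.1) $W_n\cap H\ne\emptyset$ for all $n\in N$;
- (L.2) $W_n$ contains a depot if $n\in D$, and $W_n\subseteq H$ if $n\notin D$;
- (L.3) $|W_n|=1$ if $n$ is neither a node of $D$ nor a cut node.

Condition (L.3) concerns only nodes of TSP blocks, and those blocks may have zero coefficients. The *block tree inequality* is

$$\sum_{\{n,n'\}\subseteq N}a_{nn'}\,x(W_n:W_{n'})+\lambda\,x(\delta(H))\ \ge\ \alpha+2\lambda. \tag{6}$$

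We denote its left-hand side by $gx$.

**Theorem 1** *Under (A.1)–(A.3) and (L.1)–(L.3), inequality (6) is valid for $P_{(I,J)}$.*

*Proof* Consider a solution $x$ in which $k$ routes meet $H$. Since $H$ contains no depot, $x(\delta(H))\ge2k$.

On these $k$ routes, replace each vertex of $W_n$ by $n$, and then replace each step from $n$ to $n'$ by the path of $K$ between them with fewest edges. We obtain $k$ closed walks in $K$. Together they visit all of $N$, and each of them meets $D$. Let $Y$ be the multigraph on $N$ formed by their edges. It has $\kappa\le k$ components, each of which meets $D$, and $a(Y)$ is at most the first sum in (6).

Let $Y_B$ be the subgraph of $Y$ induced by a block $B$, and let $\kappa_B$ be its number of components. Every circuit of $Y$ lies inside one block, so all degrees in $Y_B$ are even. A component of $Y_B$ without cut nodes is a component of $Y$, so every component of $Y_B$ meets $D_B$. Shortcutting an Euler tour of each component gives a $D_B$-partition of $B$. Therefore

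$$a(Y_B)\ge\alpha_B-2\lambda(\kappa_B-1).$$

A union of spanning forests of the graphs $Y_B$ is a spanning forest of $Y$, so $|N|-\kappa=\sum_B(|B|-\kappa_B)$. Together with $|N|-1=\sum_B(|B|-1)$, this gives $\sum_B(\kappa_B-1)=\kappa-1$. Hence $gx\ge\alpha-2\lambda(\kappa-1)+2\lambda k\ge\alpha+2\lambda$. □

The next lemma supplies the tight tours used in the facet proof.

**Lemma 1** *Every block tree has the following properties.*

(a) *Let $Z_B$ be a partition of $B$ into cycles, for each block $B$. There is a partition $Z$ of $N$ into cycles such that $k(Z)-1=\sum_B(k(Z_B)-1)$, the nodes of each cycle of each $Z_B$ lie on one cycle of $Z$, and $c(Z)=\sum_Bc(Z_B)$ for every additive $c$.*

(b) *Every pair of nodes of $N$ is an edge of some tight tour.*

(c) *If $i,v,j$ are distinct and $a_{ij}=a_{iv}+a_{vj}$, then some tight tour contains the path $i,v,j$.*

*Proof* Add the blocks one at a time. Let the new block $B$ meet the union $N'$ of the earlier blocks in $v$.

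For (a), merge the two cycles through $v$. If one of them consists of $v$ alone, discard it. Otherwise replace an edge $vi$ of one and an edge $vj$ of the other by $ij$. This preserves the value of every additive function.

For (b), if $i\in N'\setminus\{v\}$ and $j\in B\setminus\{v\}$, take tight tours through $vi$ and $vj$ and merge them along these edges. If the required edge lies inside $N'$ or inside $B$, take a tight tour of that set containing it, and merge along another edge, or the other copy of the edge, at $v$.

For (c), take a tight tour through $ij$ and move $v$ between $i$ and $j$. The length does not increase, so the tour remains tight. □

### 3.2 Simple layouts

A layout is *simple* if $H=J$ and every $W_n$ contains exactly one client. We then identify $J$ with $N$ and write $I_r=W_r\cap I$ for $r\in D$. The coefficients of (6) are $g_{ij}=a_{ij}$ between clients, and $g_{dj}=a_{rj}+\lambda$ for $d\in I_r$.

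Call a $D$-partition $Z$ of $N$ *tight* if $a(Z)+2\lambda k(Z)=\alpha+2\lambda$. It becomes a tight solution when, in each cycle, a depot $d\in I_r$ is inserted next to a node $r\in D$. A cycle on one node becomes a return trip.

**Theorem 2** *Under (A.1)–(A.3), inequality (6) is rigid for every simple layout.*

*Proof* Suppose that $bx=\beta$ for all tight solutions. We shall subtract degree forms from $b$, adjusting $\beta$ accordingly, until $b$ is a multiple of $g$. We put $b_{nn}=0$.

*Step 1: $b(Z)$ is the same for all tight tours $Z$ of $N$.*

Let $r\in D$ and $d\in I_r$, and let $Z$ be a tight tour through an edge $rj$. Inserting $d$ in this edge gives

$$b_{dr}+b_{dj}-b_{rj}=\beta-b(Z). \tag{7}$$

The left-hand side does not depend on $Z$, and the right-hand side does not depend on $d$. Denote the common value by $\theta(rj)$. By Lemma 1(b), $\theta$ is defined on every edge that meets $D$. It suffices to prove that $\theta$ is constant on the edges at one node of $D$, since every tour uses such an edge. We distinguish three cases.

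(i) *$\lambda=0$.* A tight solution consisting of a route $(d,r,j,\dots,d)$ remains tight when this route is split into $(d,r,d)$ and $(d,j,\dots,d)$. The split changes $bx$ by $\theta(rj)$. Hence $\theta=0$.

(ii) *$\lambda=1$ and there are several blocks.* Let $B$ be an end block with cut node $v$. If $B$ is a TSP block, then $v\in D$. Lemma 1(c) gives $\theta(vi)=\theta(vj)$ whenever $i,j$ lie in different branches at $v$, so $\theta$ is constant at $v$.

If $B=\{r,v\}$, then $r\in D$. For $j\notin B$, take a tight tour of the block tree on $N\setminus\{r\}$ through $vj$, and insert $r$ in this edge. The result is a tight tour of $N$, so $\theta(rj)=\theta(rv)$.

(iii) *$\lambda=1$ and there is one block.* An edge block has only one tour, so let the block be a TSP block. Choose distinct $r,r'\in D$. Suppose that $Z,Z'$ are tight tours with $b(Z)\ne b(Z')$. Let $F$ and $F'$ be the sets of edges at $r$ and at $r'$, respectively, on which $\theta=\beta-b(Z)$.

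By (7), a tight tour has either two edges in each of these sets or no edge in either. So $f(y)=y(F)-y(F')$ vanishes on a facet of the TSP polytope. On that polytope $f$ is therefore a multiple of $ay-\alpha$, and it cannot take both signs.

The tours $Z$ and $Z'$ share no edge at $r$ or $r'$. We claim that some edge of $Z$ at $r$ is different from $rr'$ and does not form a triangle with the two edges of $Z'$ at $r'$. If $rr'\in Z$, then $rr'\notin Z'$ and the other edge of $Z$ at $r$ qualifies. If $rr'\notin Z$, at most one of the two candidates closes a triangle.

The chosen edge and the two edges of $Z'$ at $r'$ form a union of disjoint paths, so they extend to a tour. This tour has $y(F)\ge1$ and $y(F')=0$, so $f>0$. Exchanging $r$ and $r'$ gives a tour with $f<0$, which is a contradiction.

*Step 2: the edges at the depots.*

By Step 1 and (7), $\theta$ is a constant, say $2\nu$. Subtracting degree forms does not change it. For each $r\in D$ choose $d_r\in I_r$, and subtract a multiple of the degree form of $r$ so that $b_{d_rr}=\nu$. Then $b_{d_rj}=b_{rj}+\nu$ for all $j\in N$.

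Let $r\in D$, and let $i,j\ne r$ be distinct nodes with $a_{ij}=a_{ir}+a_{rj}$. Inserting any $d\in I_r$ in the edge $ij$ of a tight tour gives a tight solution, so $b_{di}+b_{dj}-b_{ij}=2\nu$. Taking $d=d_r$ we get

$$b_{ij}=b_{ir}+b_{rj}\quad\text{whenever } r\in D\text{ and } a_{ij}=a_{ir}+a_{rj}. \tag{8}$$

Now let $d\in I_r$ be arbitrary and put $\varepsilon_j=b_{dj}-b_{d_rj}$. By (7), $\varepsilon_j=-\varepsilon_r$ for all $j\ne r$.

- If $r$ is a cut node or lies in a TSP block, a pair $i,j$ as above exists, and it gives $\varepsilon_i+\varepsilon_j=0$.
- Otherwise $r$ lies in just one block, which is an edge block. Then $\{r\}$ and a tight tour of $N\setminus\{r\}$ form a tight $D$-partition. The return trip to $r$ may use either $d$ or $d_r$, so $2\varepsilon_r=0$.

Here and below, the tight tour of a single node has length zero. In both cases $\varepsilon=0$. Thus

$$b_{dj}=b_{rj}+\nu\qquad\forall r\in D,\ d\in I_r,\ j\in N, \tag{9}$$

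and consequently

$$b(Z)+2\nu k(Z)=\beta\quad\text{for every tight $D$-partition } Z. \tag{10}$$

From now on we subtract only degree forms of nodes outside $D$. This preserves (8)–(10).

*Step 3: $b$ can be made additive on $N$.*

By (8), we only need to consider a cut node $v\notin D$. Then $\lambda=1$, and by (A.3) the blocks at $v$ are edges $vu_1,\dots,vu_s$, with $s\ge2$. Let $N_l$ be the branch that contains $u_l$. It is a single node or a block tree. Let $\alpha_l$ be the length of its tight tours, so that $\alpha=\sum_l(\alpha_l+2)$.

For $i,j$ in different branches, put

$$\tau(i,j)=b_{iv}+b_{vj}-b_{ij}.$$

We show that $\tau$ is constant by means of the following consequence of (10). Suppose that a partition of $N\setminus\{v\}$ into cycles becomes a tight $D$-partition when $v$ is inserted in either of two edges. Then $\tau$ has the same value on these two edges.

For $i\in N_l\setminus\{u_l\}$, let $Q_l(i)$ be the path obtained by deleting the edge $u_li$ from a tight tour of $N_l$ that contains it. Its length is $\alpha_l-a_{u_li}$. Consider two branches, say $N_1$ and $N_2$, and cover each other branch by its own tight tour. Each such branch meets $D$ and contributes $\alpha_l+2$ to $a(Z)+2k(Z)$.

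First let $i\in N_1\setminus\{u_1\}$ and $j\in N_2\setminus\{u_2\}$. The paths $Q_1(i),Q_2(j)$ and the edges $ij,u_1u_2$ form a cycle of length $\alpha_1+\alpha_2+4$. Inserting $v$ in either of these two edges gives a tight $D$-partition. So

$$\tau(i,j)=\tau(u_1,u_2). \tag{11}$$

Next let $i\in N_1\setminus\{u_1\}$ and $j=u_2$.

- If $u_2\in D$ and $N_2\ne\{u_2\}$, choose $j'\in N_2\setminus\{u_2\}$. By (8), $b_{vj'}=b_{vu_2}+b_{u_2j'}$ and $b_{ij'}=b_{iu_2}+b_{u_2j'}$. Hence $\tau(i,u_2)=\tau(i,j')=\tau(u_1,u_2)$.
- Otherwise all the blocks at $u_2$ are edges. Use the cycle formed by $Q_1(i)$ and the edges $iu_2,u_1u_2$, which has length $\alpha_1+4$. Cover each component of $K[N_2\setminus\{u_2\}]$ by its own tight tour. These components meet $D$ and contribute $\alpha_2$ in total to $a(Z)+2k(Z)$. Inserting $v$ in $iu_2$ or in $u_1u_2$ gives a tight $D$-partition, so again $\tau(i,u_2)=\tau(u_1,u_2)$.

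By symmetry, (11) holds for all $i\in N_1$ and $j\in N_2$. Thus $\tau$ depends only on the pair of branches.

If $s\ge3$, take one path $Q_l(i)$ in each branch, or the node $u_l$ if $N_l=\{u_l\}$, and join these paths cyclically in any order. The cycle has length $\alpha$, and $v$ can be inserted in any joining edge. So two pairs of branches with a common member have the same value of $\tau$, and $\tau$ is constant.

Subtracting a multiple of the degree form of $v$ makes $\tau=0$. This does not affect additivity at any other cut node, so we may treat the cut nodes one after another.

*Step 4: the restriction of $b$ to each block $B$ can be made a multiple $\mu_Ba^B$.*

This is clear for an edge block, so let $B$ be a TSP block. Fix tight tours in all the other blocks. By Lemma 1(a) and Steps 1 and 3, $b$ is constant on the tight tours of $B$. As these define a facet, there are numbers $\mu_B$ and $\pi_n$ such that

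$$b_{ij}=\mu_Ba_{ij}+\pi_i+\pi_j\qquad\text{for all distinct } i,j\in B.$$

If $n\in B\cap D$, the TT property and (8) give $2\pi_n=0$. If $n\in B\setminus D$, then $n$ is not a cut node, by (A.3). We remove $\pi_n$ by subtracting a multiple of the degree form of $n$. This preserves additivity and leaves the other blocks unchanged.

*Step 5: the multipliers agree.*

If $\lambda=0$, there is one block and $\nu=0$ by Step 1(i). Then $b=\mu_Bg$ by (9).

Let $\lambda=1$ and fix a block $B$. Take a $D_B$-partition with $k\ge2$ cycles that attains the maximum in (5). Its length is $\alpha_B-2(k-1)$. Combine it with tight tours of the other blocks by Lemma 1(a). Each resulting cycle contains a node of $D\cap B$ or a whole branch at a cut node of $B$, so it meets $D$. We have thus obtained a tight $D$-partition.

Comparing this partition with a tight tour in (10) gives $2(k-1)\mu_B=2(k-1)\nu$. Hence $\mu_B=\nu$ for all $B$. By additivity and (9), $b=\nu g$. □

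### 3.3 Client lifting

We now pass from simple layouts to arbitrary ones and obtain the main result.

**Theorem 3** *Under (A.1)–(A.3) and (L.1)–(L.3), the block tree inequality (6) defines a facet of $P_{(I,J)}$.*

*Proof* Keep all the depots and one client of each $W_n\cap H$, which we again call $n$. This is a simple layout, for which (6) is rigid by Theorem 2. We restore first the other clients of $H$ and then the clients outside $H$, and show that rigidity is preserved.

*Clients of $H$.* These are added one at a time, by duplicating a client $h\in N$ that belongs to $D$ or is a cut node. The duplicate $u$ has $g_{uh}=0$ and $g_{uj}=g_{hj}$ for all other $j$. Every tight solution extends to a tight solution by placing $u$ on either side of $h$.

Let $\Gamma(h)$ be the graph on the current vertices other than $h$ in which $j$ and $j'$ are adjacent if some tight solution contains the path $j,h,j'$. We use two properties:

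- (P.1) $\Gamma(h)$ is connected;
- (P.2) after the duplication, some tight solution avoids the edge $hu$.

Suppose that they hold, and let $b$ be constant on the tight solutions after the duplication. Comparing $j,h,u,j'$ with $j,u,h,j'$ gives $b_{uj}-b_{hj}=b_{uj'}-b_{hj'}$. By (P.1) this difference is constant, and we make it zero with the degree form of $u$.

Extending an old tight solution now adds exactly $b_{hu}$ to its value. So, on the old edges, $b$ is a combination of $g$ and the old degree forms. Subtract this combination in the new instance, giving the degree form of $u$ the same multiplier as that of $h$. What remains is supported on the edge $hu$. Some tight solutions use this edge and, by (P.2), some do not. Hence the remainder is zero, and the new inequality is rigid.

Let us check both properties in the simple layout. A depot $d\in I_r$ with $r\ne h$ is adjacent in $\Gamma(h)$ to some client, as we see by inserting $d$ in the edge $rh$ of a tight tour.

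- If $h\in D$, every depot $d\in I_h$ is adjacent to every client $j\neq h$: take a tight tour through $hj$ and insert $d$ on the other side of $h$. This gives (P.1). A route $(d,h,\dots,u,d)$ that follows a tight tour gives (P.2).
- If $h\notin D$ is a cut node, clients $i,j$ in different branches at $h$ are adjacent by Lemma 1(c). This gives (P.1). For (P.2), insert $u$ in the edge $ij$ of a tight tour and then insert a depot next to a node of $D$.

Both properties survive when a client $h'$ is duplicated to $u'$. If $h'\ne h$, we can always place $u'$ on a side of $h'$ away from $h$. So the old edges of $\Gamma(h)$ persist, $u'$ inherits the neighbors of $h'$ by symmetry, and the solution in (P.2) extends. If $h'=h$, then $u'$ is adjacent to every old vertex of $\Gamma(h)$, and the order $h,u',u$ gives (P.2). Hence all the clients of $H$ can be restored.

*Clients outside $H$.* We add these all at once and call them *outer* clients. An outer client $u$ lies in some $W_r$ with $r\in D$, and $g_{du}=0$ for all $d\in I_r$. Every old tight solution therefore extends to a tight solution by return trips.

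Let $b$ be constant on the new tight solutions. By the rigidity already proved, we may assume that $b$ vanishes on the old edges. The return trip to an outer client $u\in W_r$ may use any $d\in I_r$, so $b_{du}$ is the same for all these depots. We make it zero with the degree form of $u$. Now $bx=0$ for all tight solutions.

Each of the following moves cancels the return trip of an outer client, keeps the solution tight, and shows that one more coefficient is zero. Let $u\in W_r$ be an outer client, and let $d\in I_r$.

1. For $j\in H$, some old tight solution uses $dj$, by Lemma 1(b) and the symmetry of duplicates. Inserting $u$ in this edge gives $b_{uj}=0$.
2. For another outer client $w\in W_r$, the route $(d,u,w,d)$ gives $b_{uw}=0$.
3. For $d'\in I_{r'}$ with $r'\ne r$, insert $u$ in the edge $d'r$ of an old tight solution. We have $g_{d'u}+g_{ur}=a_{rr'}+\lambda=g_{d'r}$, so $b_{d'u}=0$.
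4. For an outer client $w\in W_{r'}$, insert $w$ in the edge $d'u$ of the solution just built. This gives $b_{uw}=0$.

Thus $b=0$, and (6) is rigid.

It remains to exhibit a solution that is not tight. In the simple layout, if $\lambda=0$, insert a depot in a tour that is not tight. If $\lambda=1$, split a tight route as in Step 1(i), which increases $gx$ by 2. These solutions extend to the given layout with the same value of $gx$. Together with Theorem 1, this completes the proof. □

### 3.4 TSP derived inequalities with depots at several nodes

**Theorem 4** *Let $ay\ge\alpha$ be in TT form and define a non-trivial facet of the TSP polytope of $N$, where $|N|\geq4$. Let $D$ be any non-empty subset of $N$, and let $\lambda^*=\lambda(N,D)$. For every layout satisfying (L.1)–(L.3),*

$$\sum_{\{n,n'\}\subseteq N}a_{nn'}\,x(W_n:W_{n'})+\lambda^*x(\delta(H))\ge\alpha+2\lambda^*$$

*defines a facet of $P_{(I,J)}$.*

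*Proof* Apply Theorem 3 to the single block $N$, after dividing by $\lambda^*$ if $\lambda^*>0$. □

For $|D|=1$ we have $\lambda^*=0$. We then obtain the TSP derived inequalities of Benavent and Martínez in which the depots share their node with a client. In general, computing $\lambda^*$ is an optimization problem, but for combs it can be done by hand.

Consider a TSP comb on $N$ with handle $H_0$ and an odd number $t\ge3$ of teeth. The inequality $y(\delta(H_0))+\sum_iy(\delta(T_i))\ge3t+1$ is in TT form and defines a non-trivial facet (Grötschel and Padberg 1979). Its *parts* are the sets $T_i\cap H_0$ and $T_i\setminus H_0$, the set $C=H_0\setminus\bigcup_iT_i$, and the set $O$ of the remaining nodes. Assume that $C$ and $O$ are non-empty.

The pairs with $a_{ij}\le1$ form a connected graph. Two cycles joined by such a pair can be merged at an extra length of at most 2, so $\lambda^*\le1$. There are three cases.

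- If $D$ lies in one part, the cycles of a $D$-partition can be merged at no cost, and $\lambda^*=0$.
- If $D\subseteq C\cup O$ meets both parts, then $\lambda^*=0$ by the validity of the H-combs. We recover the H-combs with $t\ge3$ that have clients in both $C$ and $O$.
- Otherwise $D$ meets a part $A$ of a tooth and also $N\setminus A$. Take a cycle of length zero on $A$. Take a second cycle that runs through the other $t-1$ teeth, passing alternately through $C$ and $O$, and makes a detour to the rest of the first tooth. Its length is $3(t-1)+2=3t-1$, so $\lambda^*=1$.

In the last case, identifying a subset of $N$ with the union of its sets $W_n$, we obtain the facet

$$x(\delta(H))+x(\delta(H_0))+\sum_{i=1}^tx(\delta(T_i))\ge3t+3 .$$

Because of (L.1), Theorem 4 does not cover those TSP derived inequalities and H-combs of Benavent and Martínez in which some part consists of depots only.

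### 3.5 Tree-comb inequalities

Let $\mathcal T$ be a tree on a set $N$ of $m\ge2$ nodes. Let $(W_n)_{n\in N}$ be a partition of $V$, and let $H\subseteq J$. For an edge $e$ of $\mathcal T$, the *tooth* $T_e$ is the union of the sets $W_n$ on one side of $e$. We call this structure a *tree-comb* if:

- (T.1) $H$ meets every $W_n$;
- (T.2) $W_n$ contains a depot for every leaf $n$ of $\mathcal T$;
- (T.3) every $W_n$ without a depot is contained in $H$.

**Theorem 5** *For every tree-comb, the inequality*

$$x(\delta(H))+\sum_{e\in\mathcal T}x(\delta(T_e))\ge2m \tag{12}$$

*defines a facet of $P_{(I,J)}$.*

*Proof* Take the edges of $\mathcal T$ as blocks, and let $D=\{n:W_n\cap I\neq\emptyset\}$. By (T.2), $D_B=B$ for every block, so (A.1)–(A.3) hold with $\lambda=1$. Conditions (L.1)–(L.3) follow from (T.1)–(T.3). The function $a$ is the distance in $\mathcal T$ and $\alpha=2(m-1)$. So (6) is (12), and Theorem 3 applies. □

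Every T-comb is a tree-comb. Its tree is a star, whose leaves correspond to $T_1,\dots,T_t$ and whose center corresponds to $V\setminus\bigcup_iT_i$. An H-comb with one tooth is the case $m=2$, with the roles of handle and tooth exchanged, so all these H-combs define facets without further conditions.

A T-comb has fewer teeth than there are depots. A tree-comb can have $|J|-1$ teeth even when there are only two depots.

## 4 Separation

Separating TSP combs is NP-hard (Finet and Drouin-Touchette 2026). For tree-combs, and hence for T-combs, we can separate over a larger family in polynomial time. We use the standard device of splitting the edge variables by depot; see Bektaş et al. (2020) for a review of compact multi-depot formulations.

**Theorem 6** *There is a polynomial-time algorithm that, given a rational vector $\bar x$, either finds a valid inequality for $P_{(I,J)}$ violated by $\bar x$, or certifies that $\bar x$ satisfies all the tree-comb inequalities. The inequality found need not be a tree-comb inequality.*

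*Proof* Consider non-negative variables $x^d\in\mathbb R^E$ and $z_{dj}$, for $d\in I$ and $j\in J$, subject to

$$x=\sum_{d\in I}x^d,\qquad \sum_{d\in I}z_{dj}=1\quad\forall j\in J,\qquad x^d(\delta(S))\ge2z_{dj}, \tag{13}$$

where the last constraint is imposed for all $d,j$ and all $S\subseteq V$ that contain exactly one of them. Every solution satisfies (13): let $x^d$ describe the routes of depot $d$, and let $z_{dj}$ indicate whether one of them visits $j$.

We claim that (13) implies (12). Choose a client $h_n\in W_n\cap H$ for each $n$. Fix a depot $d\in W_r$ and root $\mathcal T$ at $r$. The handle separates $h_r$ from $d$. For $n\ne r$, the tooth of the edge from $n$ to its parent separates $h_n$ from $d$. Each tooth occurs exactly once in this way, so

$$x^d(\delta(H))+\sum_{e\in\mathcal T}x^d(\delta(T_e))\ge2\sum_{n\in N}z_{dh_n}.$$

Adding over $d$ gives (12).

By the max-flow min-cut theorem, the cut constraints for a pair $d,j$ say that the capacities $x^d$ admit a flow of value $2z_{dj}$ from $d$ to $j$. So (13) can be written as a linear system of polynomial size. Solve this system with $x=\bar x$. If it is feasible, $\bar x$ satisfies all the inequalities (12). If it is not, a Farkas certificate gives an inequality in $x$ that is implied by (13) and violated by $\bar x$. □

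## 5 Comparison with the known inequalities

We now show that the new facets can improve the linear programming bound by a constant factor. Fix $m\ge3$. On a line, place a depot $d$ at $0$, a depot $d'$ at $m+1$, and a pair $C_n$ of clients at each point $n=1,\dots,m$. The costs are the distances on the line.

**Theorem 7** *In this instance the optimal cost is $2m$, and this lower bound is given by a single tree-comb inequality. On the other hand, there is a point $\bar x\in[0,1]^E$ of cost $4(m+1)/3$ that satisfies (1)–(4), all H-comb and T-comb inequalities, and every valid inequality in which the two depots have the same coefficients.*

The last class contains all the TSP derived inequalities of Benavent and Martínez.

*Proof* Let $\mathcal T$ be the path $1,\dots,m$ and let $H=J$. Put $W_1=C_1\cup\{d\}$, $W_m=C_m\cup\{d'\}$, and $W_n=C_n$ otherwise. The left-hand side of (12) is then the cost function. A single route from $d$ attains the bound $2m$.

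Let $x^1$ be a path from $d$ to $d'$ through all the clients, in the order of the line. Let $x^2$ consist of two paths from $d$ to $d'$ in this order, which use different clients of every pair. Let $\bar x$ be the average of $\frac23x^1+\frac13x^2$ over all exchanges of clients within pairs. The non-zero entries of $\bar x$ are:

- $2/3$ on the edge inside each pair;
- $1/3$ on each edge between consecutive pairs;
- $2/3$ on each edge from $d$ to $C_1$ and from $d'$ to $C_m$.

It satisfies (1) and has cost $4(m+1)/3$. Replacing $d'$ by $d$ turns $x^1$ and $x^2$ into solutions. So $\bar x$ satisfies every valid inequality that does not distinguish the depots.

For $S\subseteq V$ put $s_n=|S\cap C_n|$, $s_0=2|S\cap\{d\}|$ and $s_{m+1}=2|S\cap\{d'\}|$. The edges between positions $n$ and $n+1$ contribute

$$\tfrac13\big(s_n(2-s_{n+1})+s_{n+1}(2-s_n)\big)\ge\tfrac23|s_n-s_{n+1}|$$

to $\bar x(\delta(S))$. Each pair with $s_n=1$ contributes a further $2/3$. It follows that

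$$\bar x(\delta(S))\ge\tfrac43\quad\text{if $S$ contains exactly one depot}, \tag{14}$$

$$\bar x(\delta(S))\ge\tfrac83\quad\text{if }S\subseteq J,\ |S|\ge2. \tag{15}$$

For (15), note that $S$ either contains a whole pair or splits at least two pairs. In particular, (2) holds.

Each client has total weight at most $2/3$ on its edges to depots. So the left-hand side of (4) is at most $10/3$. By (1) and (15), the left-hand side of (3) is at most $2|S|+8/3$.

With two depots, every T-comb has one tooth. For T-combs and H-combs with one tooth, (14) and (15) add up to the required bound 4.

Finally, consider an H-comb with $t\ge3$, and put $A_i=T_i\cap H$ and $A_i'=T_i\setminus H$. By (2) and (15),

$$\bar x(\delta(T_i))+\bar x(A_i:A_i')=\tfrac12\big(\bar x(\delta(T_i))+\bar x(\delta(A_i))+\bar x(\delta(A_i'))\big)\ge\tfrac{10}3 .$$

The sets $(A_i:A_i')$ are disjoint subsets of $\delta(H)$. Hence the left-hand side of the H-comb inequality is at least $10t/3\ge3t+1$. □

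The integrality ratio left by all these inequalities is thus at least $3m/(2m+2)$, which tends to $3/2$.

## 6 Conclusions

Adding a handle that counts routes allows depots to be placed beside the clients at any non-empty set of nodes of a non-trivial TSP facet. Under (A.1)–(A.3), the same handle turns a tree of TSP facets and edges into a single MDMTSP facet. The tree-combs are the simplest members of this family. They contain all the T-combs, they can be enforced in polynomial time, and they can raise the bound given by the inequalities of Benavent and Martínez by a factor approaching $3/2$.

We have not tested the new inequalities in a Branch-and-Cut code. We also leave open whether condition (A.3) can be dropped.
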